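# Output-sensitive exact algorithms for degenerate semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program minimizes a linear form over the points $x\in\mathbb R^n$ at which a symmetric pencil of size $m$ is positive semidefinite. Known exact algorithms run in polynomial time when $n$ or $m$ is fixed. Otherwise their bounds are exponential, even when the answer is short. We show that one may fix a third parameter instead, the algebraic degree of the solution. For arbitrary data of bit size $\tau$, given bounds $D$ and $h$ on the degree and height of a minimizer of maximal rank, we compute an exact minimizer of maximal rank in $(m+n)^{O(D)}(\tau h)^{O(1)}$ bit operations.

Over a prescribed number field, we find a feasible point in time polynomial in the size of the input and of the shortest solution. Over $\mathbb Q$, its height exceeds the minimum by at most $n/2+O(\log n)$ bits. The main tool is a descent theorem, which turns algebraic solutions of a linear matrix inequality into rational solutions of a tensor lift that does not depend on the field.

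**Keywords:** Semidefinite programming, Exact computation, Rational certificates, Galois descent, Lattice reduction

## 1. Introduction

Consider symmetric matrices $A_0,\dots,A_n$ of size $m$ and a linear form $\ell$, with rational coefficients of bit size at most $\tau$. We study the exact solution of the semidefinite program (SDP)
$$\inf\ \ell(x)\quad\text{s.t.}\quad x\in\mathscr S(A),\tag{1.1}$$
where the spectrahedron $\mathscr S(A)\subset\mathbb R^n$ is defined by the linear matrix inequality (LMI)
$$A(x):=A_0+x_1A_1+\cdots+x_nA_n\succeq0.\tag{1.2}$$

An exact solution can be very long. Its height is exponential in Khachiyan's example [20], and its degree is exponential for generic data of suitable dimensions [19]. The solutions sought in computer-assisted proofs are different. A sum-of-squares identity or a sharp packing bound is usually rational, or defined over a field of small degree. The programs that produce them are often degenerate, so a numerical solution need not be close to an exact one. We ask whether a short exact solution can nevertheless be found quickly.

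### 1.1. State of the art

Porkolab and Khachiyan [22] decide (1.2) with $O(nm^4)+m^{O(\min(n,m^2))}$ arithmetic operations. Henrion, Naldi and Safey El Din solve generic LMIs in [7]. In [8], which is our starting point, they treat arbitrary feasible sets and generic objectives through the homotopy $A+\varepsilon B$, and state polynomial bounds for fixed $n$ or fixed $m$. Rational points are computed in exponential time in [24, 6]. None of these bounds improves when the solution is short. Two recent results concern the decision problem: it lies in the counting hierarchy [17], and it takes expected polynomial time after a random perturbation of the data [27].

A second line of work rounds numerical solutions. This is understood under strict feasibility [21, 2]. For degenerate programs, Monniaux and Corbineau [18] use lattice reduction to guess a face, and point out that they have no completeness proof. Dostert, de Laat and Moustrou [3] round over $\mathbb Q$ and over prescribed quadratic fields. Kolmogorov, Naldi and Zapata [12] allow an unknown field, but require a sufficiently good approximation of a solution of maximal rank. Such an approximation is hard to obtain, since a residual $\varepsilon$ can leave an error $\varepsilon^{2^{-\Omega(m)}}$ [26]. Moreover, a feasible LMI may have no rational point [25].

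Grötschel, Lovász and Schrijver [5, Ch. 6] combine the ellipsoid method with lattice reduction to handle rational polyhedra of any dimension; see also Jiang [10]. There the whole solution set is a polyhedron of bounded complexity. A spectrahedron with one short point can have an affine hull of exponential degree (Example 15). Their separation argument also does not extend to unknown fields, because $n+1$ points of degree $2$ can generate a field of degree $2^{n+1}$.

### 1.2. Outline of the main contributions

All our algorithms are deterministic, and all bounds count bit operations. We assume neither strict feasibility, nor boundedness, nor a bound on the singularity degree.

- Given bounds $D,h$ on the degree and height of a minimizer of maximal rank, we solve (1.1) exactly in time $(m+n)^{O(D)}(\tau h)^{O(1)}$. The objective is arbitrary and the field is unknown (Theorems 12 and 13).
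- For a generic objective, as in [8], the exponent depends only on the degree of a *feasible* point of maximal rank. The cost is polynomial in the degree of the minimizer (Theorem 14).
- Over a prescribed field, we solve (1.2) in time polynomial in the size of the input and of the shortest solution, and the output is nearly shortest (Corollary 5). This applies to rational sums of squares and to exact certificates of optimality and infeasibility.

The last item adapts the ellipsoid and lattice arguments of Lenstra [14] and of [5] to cones, where no branching is needed. The main new ingredient is the descent theorem (Theorem 7), which removes the need to know the field. Its proof uses products of conjugates, as do the norm forms in [25], and tensor powers of a dual solution, as in [16]. Descent for sums of squares over totally real fields is due to Hillar [9]; here we need positivity at only one embedding.

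These results do not place SDP in polynomial time, since $D$ and $h$ can be exponential. We also do not know whether the exponent $D$ in the first item can be removed.

### 1.3. General notation

We write $\mathbb S^m(K)$ for the symmetric matrices of size $m$ over $K$, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $X\oplus Y$ for a block diagonal matrix. The *rank* of a point $x$ is that of $A(x)$. A minimizer has *maximal rank* if no minimizer has larger rank. Logarithms are in base $2$.

The letters $K,K'$ denote number fields contained in $\mathbb R$. A field $K=\mathbb Q(\alpha)$ is *given* by the minimal polynomial of $\alpha$ and an isolating interval. Arithmetic, linear algebra, sign determination and rational approximation in a given field take polynomial time. For $x\in K^n$, let $H_K(x)$ be the least sup-norm of an integer vector $z=(z_0,(z_{ij}))$ such that
$$z_0>0,\qquad x_i=\frac1{z_0}\sum_{0\le j<[K:\mathbb Q]}z_{ij}\alpha^j .\tag{1.3}$$

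The *degree* of an algebraic vector $x$ is $[\mathbb Q(x):\mathbb Q]$. Its *height* $\mathrm h(x)$ is the largest absolute logarithmic Weil height of its coordinates. To *compute* $x$ means to give the field $\mathbb Q(x)$ and an expression (1.3). Constants in $O(\cdot)$ are absolute, so our algorithms may use the corresponding bounds.

## 2. Preliminaries

We recall some properties of heights [28, Ch. 3]. Conjugate numbers have the same height, and $\mathrm h(\beta/\beta')\le\mathrm h(\beta)+\mathrm h(\beta')$. If an integer polynomial $f$ has degree at most $e$, and the absolute values of its coefficients sum to at most $2^b$, then
$$\mathrm h(f(\beta_1,\dots,\beta_r))\le b+e\sum_i\mathrm h(\beta_i).\tag{2.1}$$
A nonzero number $\beta$ of degree at most $\delta$ satisfies
$$2^{-\delta\,\mathrm h(\beta)}\le|\beta|\le2^{\delta\,\mathrm h(\beta)}.\tag{2.2}$$

**Lemma 1.** *Let $s\ge2$. Consider matrices with at most $s$ rows and columns, whose entries are algebraic of height at most $s$.*

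1. *Their products, inverses and characteristic polynomials have height $s^{O(1)}$. So do a suitable basis of the kernel and a suitable solution of a solvable linear system. So does the orthogonal projector onto the column space, if that space has a real basis.*
2. *Let $K'/K$ have degree at most $s$ and a basis $(\omega_k)$ of height at most $s$. An element of $K'$ of height at most $s$ has coordinates of height $s^{O(1)}$ in this basis.*
3. *If such a matrix is positive semidefinite, with entries in a field of degree at most $s$, then its nonzero eigenvalues lie between $2^{-s^{O(1)}}$ and $2^{s^{O(1)}}$.*

*Proof.* (1) Apply Cramer's rule and (2.1). The projector is $G(G^TG)^{-1}G^T$ for a real basis $G$. This expression is unchanged by a complex change of basis, so we may take for $G$ a maximal independent set of columns.

(2) Apply the $K$-embeddings of $K'$ to $\beta=\sum_k\beta_k\omega_k$. This gives a nonsingular linear system for the $\beta_k$, and (1) applies.

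(3) The upper bound follows from (2.2). The product of the nonzero eigenvalues is, up to sign, a nonzero coefficient of the characteristic polynomial. Applying (1) and (2.2) to it gives the lower bound. ∎

In particular, for $x\in K^n$, the number $\log H_K(x)$ is polynomially bounded in $n$, $\mathrm h(x)$ and the bit size of $K$.

Next we recall lattice reduction.

**Lemma 2** ([15, 1]). *Given a rational lattice of rank $k$ and a rational Euclidean structure, one can compute in polynomial time a* reduced *basis $b_1,\dots,b_k$. Its Gram–Schmidt vectors satisfy*
$$\|b_i^*\|^2\le2\|b_{i+1}^*\|^2,\qquad \|b_i\|^2\le\sum_{j\le i}\|b_j^*\|^2 .$$
*Given a rational point $y$ in its span, one can also compute in polynomial time a lattice vector $u$ with $\|u-y\|^2\le\frac14\sum_i\|b_i^*\|^2$.*

Note that a lattice vector shorter than $b_k^*$ is an integer combination of $b_1,\dots,b_{k-1}$.

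For $P\succ0$, put $\|u\|_P=(u^TP^{-1}u)^{1/2}$, with dual norm $\|g\|_P^*=(g^TPg)^{1/2}$.

**Lemma 3.** *Let $Q\subset\mathbb R^k$, $k\ge2$, be a nonempty spectrahedron over a given field, contained in a given ball. Let $\eta>0$ be rational. One can compute in polynomial time rational $a$ and $P\succ0$ such that $Q\subset\{u:\|u-a\|_P\le1\}$, and either $\det P\le\eta$ or*
$$\Big\{u:\|u-a\|_P\le\tfrac1{4(k+1)^{2}}\Big\}\subset Q.\tag{2.3}$$

*Proof.* We use the shallow-cut ellipsoid method [5, Th. 3.3.9]. It generates rational ellipsoids $\{\|u-a\|_P\le1\}$ of polynomial bit size, all containing $Q$. At each one, an oracle either stops the method or supplies a nonzero rational $g'$ with
$$g'^T(u-a)\le\|g'\|_P^*/(k+1)\quad\text{for all }u\in Q.$$
If the oracle never stops it, the volume falls below a prescribed bound in polynomially many steps. It remains to describe the oracle.

An $LDL^T$ factorization of $P$ yields rational vectors $p_1,\dots,p_k$ that are orthogonal for $\|\cdot\|_P$ and have norms in $[1/2,1]$. Test the points $a\pm p_i/(2k+2)$ for membership in $Q$ by symmetric Gaussian elimination. If all belong to $Q$, then (2.3) holds by convexity, and we stop.

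Otherwise, elimination at a test point $y\notin Q$ gives a vector on which the quadratic form of the pencil is negative. Hence it gives $g$ with $g^Tu<g^Ty$ on $Q$, and $g\neq0$ because $Q$ is nonempty. Choose a rational $g'$ with $\|g'-g\|_P^*\le\|g\|_P^*/(8k+8)$. For $u\in Q$,
$$g'^T(u-a)\le\Big(\frac1{2k+2}+\frac1{8k+8}\Big)\|g\|_P^*\le\frac{\|g'\|_P^*}{k+1}.\qquad∎$$

## 3. Descent for semidefinite systems

We first solve LMIs over a given field. We then reduce an unknown extension of that field to the field itself.

### 3.1. Short solutions over a given field

Let $A$ be a pencil in $n$ variables over a given field $K$, and set
$$N=n[K:\mathbb Q]+1,\qquad\gamma=4(N+1)^2\,2^{\lceil N/2\rceil}.$$

**Theorem 4.** *There is an algorithm* SHORT *which takes $K$, $A$ and an integer $R\ge1$, and runs in time polynomial in their bit size. It either returns $x\in\mathscr S(A)\cap K^n$ with $H_K(x)\le\gamma R$, or correctly reports that no $x\in\mathscr S(A)\cap K^n$ has $H_K(x)\le R$.*

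*Proof.* Consider the convex cone
$$C=\Big\{z\in\mathbb R^N:\ z_0\ge0,\ \ z_0A_0+\sum_{i,j}z_{ij}\alpha^jA_i\succeq0\Big\}.$$
By (1.3), its integer points with $z_0>0$ represent the points of $\mathscr S(A)\cap K^n$. Call $z\in C\cap\mathbb Z^N$ *short* if $\|z\|_\infty\le R$. We maintain an integer matrix $G$ with $k$ independent columns such that $G\mathbb Z^k$ contains every short vector. Initially $G$ is the identity. Each round has the following steps.

*Step 1.* Replace $G$ by a reduced basis for the standard norm. While the last Gram–Schmidt vector is longer than $NR$, delete the last column. No short vector is lost. By Lemma 2, the remaining columns have norm at most $2^{N/2}NR$.

If $k=0$, report that there is no solution with $H_K\le R$. If $k=1$, check whether one of $\pm G$ is short and has $z_0>0$. Return the corresponding point if so, and make the same report otherwise.

*Step 2.* Let
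$$Q=\{u\in\mathbb R^k:\ Gu\in C,\ \|Gu\|_\infty\le R\}.$$
This spectrahedron contains $0$. By Cramer's rule it lies in a ball whose radius has polynomial bit size. Apply Lemma 3 with $\eta=2^{-4k^2}$, and compute a reduced basis $b_1,\dots,b_k$ of $\mathbb Z^k$ for $\|\cdot\|_P$.

*Step 3.* Suppose that $\|b_k^*\|_P>2$. Since $0\in Q$, every $u\in Q$ satisfies $\|u\|_P\le2$. All integer points of $Q$ therefore lie in the lattice generated by $b_1,\dots,b_{k-1}$. Replace $G$ by $(Gb_1,\dots,Gb_{k-1})$ and start a new round.

*Step 4.* Suppose that $\|b_k^*\|_P\le2$. Then $\|b_i^*\|_P^2\le4\cdot2^{k-i}$, so
$$\det P^{-1}=\prod_i\|b_i^*\|_P^2<2^{4k^2}.$$
Hence (2.3) holds. Lemma 2 gives $u\in\mathbb Z^k$ with $\|u-\gamma a\|_P<2^{k/2}$, so $u/\gamma$ is an interior point of $Q$. Because $C$ is a cone, $z=Gu$ is an integer point of $C$, and $\|z\|_\infty\le\gamma R$.

If $z_0>0$, return the corresponding point. If $z_0=0$, the linear form $u\mapsto(Gu)_0$ is nonnegative on $Q$ and vanishes at an interior point. It is then identically zero, so no short vector has $z_0>0$, and we report this.

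There are at most $N$ rounds. Step 1 restores the same bound on the size of $G$ in each round, so bit sizes do not accumulate. ∎

Running SHORT with $R=1,2,4,\dots$ gives the following.

**Corollary 5.** *Suppose that $\mathscr S(A)\cap K^n\neq\emptyset$, and let $H^*$ be the least value of $H_K$ on this set. Without knowing $H^*$, one can compute a point $x$ of this set with $H_K(x)\le2\gamma H^*$, in time polynomial in $\log H^*$ and the size of the input. For $K=\mathbb Q$,*
$$\log H_{\mathbb Q}(x)\le\log H^*+n/2+O(\log(n+1)).$$

For example, suppose that a rational polynomial has a positive semidefinite rational Gram matrix. Corollary 5 and an $LDL^T$ factorization write it as a weighted sum of rational squares. The time is polynomial in its dense size and in the size of its shortest such Gram matrix.

Likewise, Ramana [23] constructs in polynomial time an LMI that is feasible exactly when (1.2) is infeasible. His extended dual gives another LMI, whose solutions are the minimizers of (1.1) paired with dual certificates of optimality. Over a given field, both kinds of certificate can thus be found in time polynomial in the size of the input and of the shortest certificate.

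**Remark 6.** The factor $\gamma$ reflects a difficulty already present for linear equations. Let $G$ be an invertible integer matrix of size $k$, and let $T$ be an integer with $\|u\|_\infty\le T\|Gu\|_\infty$ for all $u$. Consider the $k$ systems $\{u_j=1,\ y=TGu\}$. The least value of $H_{\mathbb Q}$ over their solutions is $T$ times the sup-norm of a shortest nonzero vector of $G\mathbb Z^k$. So any better factor in Corollary 5 gives the same factor for the shortest vector problem in the sup-norm. In particular, computing $H^*$ exactly is NP-hard [4].

### 3.2. Tensor lifts of a pencil

Let $B(z)=z_0B_0+\cdots+z_nB_n$ be a homogeneous pencil of size $M\ge2$ over $K$. Call $z$ a *proper solution* of $B$ if $B(z)$ is positive semidefinite and nonzero.

Fix $d\ge1$. Let $X$ act on $\mathbb R^M$ and $P$ on $(\mathbb R^M)^{\otimes(d-1)}$. Write $X\otimes_jP$ for the operator on $(\mathbb R^M)^{\otimes d}$ that acts by $X$ on the $j$-th factor and by $P$ on the other factors, taken in order. Put
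$$X*P=\sum_{j=1}^dX\otimes_jP .$$
The *$d$-th lift* of $B$ is
$$B^{[d]}(P_0,\dots,P_n)=\sum_{i=0}^nB_i*P_i,\qquad P_i\in\mathbb S^{M^{d-1}}(\mathbb R).$$
It is a homogeneous pencil of size $M^d$ over $K$, whose variables are the entries of the $P_i$.

**Theorem 7 (Descent).**

1. *The lift $B^{[d]}$ has a real proper solution if and only if $B$ has one.*
2. *If $B$ has a real proper solution $z$ with $[K(z):K]=d$, then $B^{[d]}$ has a proper solution with coordinates in $K$.*

*Proof.* (1) If $z$ is a proper solution of $B$, then $P_i=z_iI$ is one of $B^{[d]}$. Suppose that $B$ has none. Then the span of the $B_i$ misses the compact convex set $\{X\succeq0,\ \operatorname{tr}X=1\}$. Separation gives $Y\succ0$ with $\langle B_i,Y\rangle=0$ for all $i$. Thus
$$\langle B_i\otimes_jP_i,\,Y^{\otimes d}\rangle=\langle B_i,Y\rangle\,\langle P_i,Y^{\otimes(d-1)}\rangle=0 .$$
Every value of $B^{[d]}$ is orthogonal to the positive definite matrix $Y^{\otimes d}$, so $B^{[d]}$ has no proper solution.

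(2) Put $K'=K(z)$ and $X=B(z)$. Let $\sigma_1,\dots,\sigma_d$ be the $K$-embeddings of $K'$ into $\overline{\mathbb Q}\subset\mathbb C$, with $\sigma_1$ the inclusion. Let $F_j\subset\overline{\mathbb Q}^M$ be the column space of $\sigma_j(X)$, which is nonzero. Define
$$\mathcal R=\sum_{\pi}F_{\pi(1)}\otimes\cdots\otimes F_{\pi(d)},\qquad
\mathcal R'=\sum_{\pi(1)=1}F_{\pi(2)}\otimes\cdots\otimes F_{\pi(d)},$$
where $\pi$ runs over permutations of $\{1,\dots,d\}$. For $d=1$ we take $\mathcal R'=\overline{\mathbb Q}$.

The group $\operatorname{Gal}(\overline{\mathbb Q}/K)$ permutes the embeddings, so it preserves $\mathcal R$. Its subgroup $\operatorname{Gal}(\overline{\mathbb Q}/K')$ fixes $\sigma_1$, so it preserves $\mathcal R'$. The reduced echelon basis of a Galois-stable subspace is fixed by the group. Hence $\mathcal R$ is defined over $K$, and $\mathcal R'$ over $K'$.

Since $K'\subset\mathbb R$, the orthogonal projector $P$ onto $\mathcal R'$ is positive semidefinite and has entries in $K'$. Consider
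$$Z=X*P=B^{[d]}(z_0P,\dots,z_nP).$$
Each $X\otimes_jP$ is positive semidefinite, and its column space is the sum of the terms of $\mathcal R$ with $\pi(j)=1$. The column space of a sum of positive semidefinite matrices is the sum of their column spaces. Therefore $Z\succeq0$, and the column space of $Z$ is exactly $\mathcal R$.

We can now round $Z$. Choose a basis $\omega_1,\dots,\omega_d$ of $K'/K$, and write $z_iP=\sum_k\omega_kP_{ik}$ with $P_{ik}$ symmetric over $K$. Then
$$Z=\sum_k\omega_kZ_k,\qquad Z_k=B^{[d]}(P_{0k},\dots,P_{nk})\in\mathbb S^{M^d}(K).$$
Let $w$ be a vector over $K$ that annihilates $\mathcal R$. Then $Zw=0$, and the independence of the $\omega_k$ over $K$ gives $Z_kw=0$ for every $k$. Such vectors span $\ker Z$, because $\mathcal R$ is defined over $K$. So every $Z_k$ vanishes on $\ker Z$.

Let $\mu$ be the least nonzero eigenvalue of $Z$, and choose rational numbers $q_k$ with
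$$\sum_k|q_k-\omega_k|\,\|Z_k\|<\mu ,\tag{3.1}$$using the operator norm. Then $\sum_kq_kZ_k$ vanishes on $\ker Z$ and is positive definite on its nonzero orthogonal complement. Hence $P_i=\sum_kq_kP_{ik}$ is a proper solution over $K$. ∎

### 3.3. The height of the lifted solution

**Proposition 8.** *In Theorem 7(2), let $s$ bound $M^d$, $n$, $[K:\mathbb Q]$, and the heights of $z$ and of the entries of the $B_i$. The solution over $K$ can be chosen of height $s^{O(1)}$ and with $\operatorname{tr}B^{[d]}\ge1$.*

*Proof.* Note that $d\le s$. The span over $K$ of the monomials in $z$ of degree at most $j$ grows with $j$ until it equals $K'$. So the $\omega_k$ can be chosen among monomials of degree less than $d$, and they have height $s^{O(1)}$.

The space $\mathcal R'$ has a basis of at most $M^{d-1}$ tensor products of columns of the $\sigma_j(X)$. By (2.1), these vectors have height $s^{O(1)}$. Lemma 1(1) gives such a bound for $P$, and Lemma 1(2) then gives one for the $P_{ik}$ and the $Z_k$.

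By Lemma 1(3) and (2.2), both $\mu^{-1}$ and the $\|Z_k\|$ are at most $2^{s^{O(1)}}$. Hence rationals $q_k$ of bit size $s^{O(1)}$ satisfy (3.1) with $\mu/2$ in place of $\mu$. The resulting matrix has trace at least $\mu/2$. Multiplying the solution by $\lceil2/\mu\rceil$ completes the proof. ∎

**Proposition 9.** *There is an algorithm* TEST *which takes a pencil $A$ of size $m$ over a given field $K$, of total bit size $b$, and positive integers $D,h$. It runs in time $(m+1)^{O(D)}(bh)^{O(1)}$, and it answers*

- true, *if $\mathscr S(A)$ contains a point $x$ with $[K(x):K]\le D$ and $\mathrm h(x)\le h$;*
- false, *if $\mathscr S(A)$ is empty.*

*Proof.* By (2.2), we can compute an integer $T\ge1$ of bit size $(bDh)^{O(1)}$ that exceeds $\operatorname{tr}A(x)$ for all such $x$. Put
$$\widehat A(z)=\sum_{i=0}^nz_iA_i,\qquad B(z)=\widehat A(z)\oplus\big(Tz_0-\operatorname{tr}\widehat A(z)\big).$$
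Since $\operatorname{tr}B(z)=Tz_0$, any proper solution of $B$ has $z_0>0$ and gives a point of $\mathscr S(A)$. Conversely, $(1,x)$ is a proper solution for every $x$ as in the statement.

For $d=1,\dots,D$, run SHORT on the pencil $B^{[d]}\oplus(\operatorname{tr}B^{[d]}-1)$. Use the bound $R$ supplied by Proposition 8 and Lemma 1(2). Answer true if some call returns a point.

If $x$ exists, the call with $d=[K(x):K]$ succeeds. If $\mathscr S(A)$ is empty, Theorem 7(1) shows that no call succeeds. The size of each lifted pencil, its number of variables and $\log R$ are all $(m+1)^{O(D)}(bh)^{O(1)}$. The time bound follows from Theorem 4. ∎

## 4. Algorithm

### 4.1. Description

Besides TEST, we use two subroutines.

- **REC.** Given bounds $D,h$ on the degree and height of a real vector $x$, and an approximation to $(nDh)^{O(1)}$ bits, it computes $x$ in polynomial time. The algorithm of Kannan, Lenstra and Lovász [11] recovers a minimal polynomial from such data. Apply it to the coordinates and to $\sum_it^ix_i$ for $1\le t\le nD^2$. A sum of largest degree generates $\mathbb Q(x)$, and factorization over this field [13] expresses the coordinates in it.
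- **MIN.** Given a spectrahedron $\mathscr G$, a rational linear form $c$ and an integer $p$, it approximates $\min_{\mathscr G}c$ within $2^{-p}$. It requires $\mathscr G$ to be thick in the following sense.

Let $\mathscr G$ be a nonempty spectrahedron over a given field $K$, with affine hull $\mathcal H$. We call it *$(D,s)$-thick* if three conditions hold:

1. $\mathscr G\subset[-2^s,2^s]^n$.
2. $\mathcal H$ is defined by equations of height at most $s$ over some $K'\supset K$ with $[K':K]\le D$.
3. $\mathscr G$ contains a ball of $\mathcal H$ of radius $2^{-s}$.

Neither $K'$ nor $\mathcal H$ is assumed known. If $\mathcal H$ is a point, its balls are that point.

**Lemma 10.** *Let $\mathscr G$ be $(D,s)$-thick, and defined by a pencil of size $m$. Given $D$ and $s$, the routine* MIN *can be performed in time $(m+2)^{O(D)}$ times a polynomial in $s$, $p$ and the bit size of the input. Its output lies in $2^{-p}\mathbb Z$.*

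*Proof.* Let $\nu=\min_{\mathscr G}c$, attained at $y$, and suppose that $\lambda\ge\nu+2^{-p}$. The homothety with center $y$ and ratio
$$t=2^{-p}/(1+2^{s+1}\|c\|_1)$$
maps $\mathscr G$ into $\mathscr G\cap\{c\le\lambda\}$. This set thus contains a ball of $\mathcal H$ of radius $t2^{-s}$.

Round the center of that ball to a dyadic vector within this radius, and project the vector orthogonally onto $\mathcal H$. The result lies in the ball and has coordinates in $K'$. By Lemma 1 it has polynomial height. With that height bound, TEST answers true on $\mathscr G\cap\{c\le\lambda\}$. For $\lambda<\nu$ it answers false.

Bisection on $2^{-p}\mathbb Z$ finds $\lambda$ with answer false at $\lambda$ and true at $\lambda+2^{-p}$. This does not require the answers to be monotone, and it gives $|\lambda-\nu|\le2^{-p}$. ∎

**Lemma 11.** *Let $A$ be a pencil over a given field $K$, and let $x^*$ have maximal rank in $\mathscr S(A)$. Let $s$ bound the bit size of $(K,A)$ and the degree and height of $x^*$. Then the affine hull $\mathcal H$ of $\mathscr S(A)$ is defined over $K(x^*)$ by equations of height $s^{O(1)}$. Moreover, $\mathscr S(A)$ contains a ball of $\mathcal H$ with center $x^*$ and radius $2^{-s^{O(1)}}$.*

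*Proof.* For $x\in\mathscr S(A)$, the kernel of $A((x+x^*)/2)$ is $\ker A(x)\cap\ker A(x^*)$. By maximality of the rank, $\mathscr S(A)$ therefore lies in
$$\mathcal H=\{x:\ \ker A(x^*)\subset\ker A(x)\}.$$
Lemma 1(1) bounds the equations of $\mathcal H$. For $x\in\mathcal H$, we have $A(x)\succeq0$ as soon as $\|A(x)-A(x^*)\|$ is at most the least nonzero eigenvalue of $A(x^*)$. If $A(x^*)=0$, this holds on all of $\mathcal H$. Lemma 1(3) gives the radius, and the ball shows that $\mathcal H$ is the affine hull. ∎

The algorithm first finds the optimal value. It then slices the optimal set with rational coordinate hyperplanes until one point remains. The precision $p$, and the bounds passed to MIN and REC, are polynomials in $m,n,\tau,D,h$ that are fixed in the proof below.

> **Procedure** SMALLSDP$(A,\ell,D,h)$
>
> 1. Approximate the optimal value by bisection on $\lambda$, using TEST$(A\oplus(\lambda-\ell),D,h)$.
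> 2. Recover this value $v$ with REC, and set $K\leftarrow\mathbb Q(v)$.
> 3. Set $\rho\leftarrow2^{Dh}+1$ and $\mathscr G\leftarrow\mathscr S(A\oplus(v-\ell))\cap[-\rho,\rho]^n$.
> 4. **For** $i=1,\dots,n$:
>    - set $a\leftarrow$ MIN$(\mathscr G,x_i,p)$ and $b\leftarrow-$MIN$(\mathscr G,-x_i,p)$;
>    - **if** $b-a>2^{1-p}$, set $\mathscr G\leftarrow\mathscr G\cap\{x_i=(a+b)/2\}$.
> 5. Approximate each coordinate on $\mathscr G$ with MIN, and **return** the result of REC.

**Theorem 12.** *Let $A$ and $\ell$ be arbitrary. Suppose that (1.1) has a minimizer $x^*$ of degree at most $D$ and height at most $h$.*

1. *Steps 1 and 2 compute the optimal value exactly.*
2. *If $x^*$ has maximal rank among the minimizers, then* SMALLSDP *returns a minimizer of maximal rank with coordinates in $\mathbb Q(x^*)$. In particular, it returns $x^*$ when the minimizer is unique.*

*Proof.* Here "polynomial" means polynomial in $m,n,\tau,D,h$.

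(1) Let $v=\ell(x^*)$. The set $\mathscr S(A\oplus(\lambda-\ell))$ contains $x^*$ if $\lambda\ge v$, and is empty if $\lambda<v$. So TEST decides the comparison of $\lambda$ with $v$ exactly. The number $v$ has degree at most $D$ and polynomial height, so polynomially many bisection steps suffice for REC.

(2) Put $K'=\mathbb Q(x^*)$, which contains $K$. Let $\mathcal H$ be the affine hull of the optimal set, and let $\mathscr G_i$ be the set $\mathscr G$ after $i$ iterations. By Lemma 11 and (2.2), $\mathscr G_0$ contains a ball of $\mathcal H$ with center $x^*$ and radius $r\le1$, where $\log(1/r)$ is polynomial.

For $J\subset\{1,\dots,n\}$, let $V_J$ consist of the directions of $\mathcal H$ whose coordinates in $J$ vanish. The squared norm of the form $x_i$ on $V_J$ is a diagonal entry of the orthogonal projector onto $V_J$. By Lemma 1(1) and (2.2), this norm is either zero or at least $\kappa$, where $\log(1/\kappa)$ is polynomial, uniformly in $i$ and $J$. Fix a polynomial $p$ with
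$$8\cdot2^{-p}\le4^{-n}r\kappa.\tag{4.1}$$

Let $\mathcal H_i$ be the intersection of $\mathcal H$ with the hyperplanes imposed in the first $i$ iterations, so that $\mathscr G_i=\mathscr G_0\cap\mathcal H_i$. We prove two statements by induction on $i$:

- the coordinates $x_1,\dots,x_i$ are constant on $\mathcal H_i$;
- $\mathscr G_0$ contains a ball of $\mathcal H$ of radius $4^{-i}r$ with center $y^{(i)}\in\mathcal H_i$.

Both hold for $i=0$, with $y^{(0)}=x^*$. Assume them for $i-1$. Each imposed constant lies in $2^{-p-1}\mathbb Z\cap[-\rho,\rho]$. Hence $\mathscr G_{i-1}$ is $(D,s)$-thick for a polynomial $s$ independent of $i$, and MIN is correct on it.

Let $[a_0,b_0]$ be the image of $\mathscr G_{i-1}$ under $x_i$. If $x_i$ is constant on $\mathcal H_{i-1}$, then $b-a\le2^{1-p}$ and nothing changes. Otherwise (4.1) gives $b_0-a_0\ge8\cdot2^{-p}$. The algorithm then imposes $x_i=c$, where $c=(a+b)/2$ is at distance at least $(b_0-a_0)/4$ from both endpoints.

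Choose $e\in\mathscr G_{i-1}$ with $e_i\in\{a_0,b_0\}$ such that $c$ lies between $e_i$ and $y^{(i-1)}_i$. The segment joining these two points meets $\{x_i=c\}$ at
$$y^{(i)}=t\,y^{(i-1)}+(1-t)e,\qquad t=\frac{|c-e_i|}{|y_i^{(i-1)}-e_i|}\ge\frac14 .$$
By convexity, $\mathscr G_0$ contains the required ball around $y^{(i)}$. This completes the induction.

Thus $\mathscr G_n=\mathcal H_n=\{y^{(n)}\}$. This point is the unique solution of a linear system over $K'$ of polynomial height. It has coordinates in $K'$ and polynomial height, so Step 5 computes it. It is the center of a ball of $\mathcal H$ consisting of minimizers. Hence it is a convex combination of minimizers in which $x^*$ has positive weight, and it has maximal rank. ∎

### 4.2. Complexity analysis

**Theorem 13.** *The computations in Theorem 12 take*
$$(m+n)^{O(D)}(\tau h)^{O(1)}$$
*bit operations. If a field containing the coordinates of some minimizer of height at most $h$ is given, a minimizer can be computed in time polynomial in $h$ and the size of the input, with no assumption on its rank.*

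*Proof.* The proof of Theorem 12 shows that all precisions, height bounds and coefficient sizes are polynomial in $m,n,\tau,D,h$. So is the number of calls to TEST and REC. An equation $x_i=c$ is imposed by replacing the two bounds on $x_i$, so every pencil passed to TEST has size at most $m+2n+2$. Proposition 9 gives the first bound.

If the field is given, use SHORT in place of TEST in Step 1. Express $v$ in that field, and apply SHORT once more to $A\oplus(v-\ell)$. ∎

For feasibility problems, the bounds $D$ and $h$ need not be known. One interleaves runs with increasing bounds and checks each candidate exactly. To obtain certified minimizers in the same way, one applies this to Ramana's primal-dual LMI. The relevant degree and height are then those of a primal-dual solution of maximal rank.

We now return to the setting of [8]. For a generic objective the minimizer usually has large degree, but this degree costs only a polynomial factor.

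**Theorem 14.** *For every pencil $A$ there is a nonempty Zariski open set of objectives with the following property. Let $\ell$ be a rational objective in this set. Suppose that we are given $D_0,D,h$ such that*

- *$\mathscr S(A)$ has a point of maximal rank with degree at most $D_0$ and height at most $h$;*
- *(1.1) has a minimizer $x^*$ of degree at most $D$ and height at most $h$.*

*Then $x^*$ is the unique minimizer, and it can be computed in $(m+n)^{O(D_0)}(\tau Dh)^{O(1)}$ bit operations.*

*Proof.* We may assume that $\mathscr S(A)\neq\emptyset$. The function $\nu(\ell)=\inf_{\mathscr S(A)}\ell$ is concave and semialgebraic over $\mathbb Q$. Let $\Omega$ be the set where it is finite. If $\Omega$ has empty interior, we exclude a hypersurface containing $\Omega$, and there is nothing to prove.

Otherwise the graph of $\nu$ over $\Omega$ lies in the zero set of a squarefree polynomial $\Phi\in\mathbb Q[\ell,t]$ of positive degree in $t$. Exclude a hypersurface containing the boundary of $\Omega$ and the zeros of $\operatorname{Res}_t(\Phi,\partial_t\Phi)$. Near a remaining $\ell\in\Omega$, the function $\nu$ is continuous by concavity, and hence differentiable by the implicit function theorem. Every minimizer is a supergradient of $\nu$ at $\ell$. With $v=\nu(\ell)$, it follows that
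$$x^*=-\frac{\nabla_\ell\Phi(\ell,v)}{\partial_t\Phi(\ell,v)}\in\mathbb Q(v)^n .$$

Let $\rho=2^{\max(D_0,D)h}+1$. The set $\mathscr S(A)\cap[-\rho,\rho]^n$ contains $x^*$, and by Lemma 11 it is $(D_0,s)$-thick for a polynomial $s$. Thus MIN and REC compute $v$ within the stated time. Applying SHORT to $A\oplus(v-\ell)$ over $\mathbb Q(v)$ then returns $x^*$ in polynomial time. ∎

## 5. Examples

The first example combines the obstacles described in the introduction. The second carries out the descent explicitly.

**Example 15.** Let $p_1,\dots,p_k$ be the first $k$ primes and put $y_0=0$. Let $A$ be the direct sum, for $j=1,\dots,k$, of the blocks
$$\begin{pmatrix}y_{j-1}&y_j\\y_j&1\end{pmatrix},\qquad
\begin{pmatrix}s_j&t_j\\t_j&p_js_j\end{pmatrix},\qquad
\begin{pmatrix}t_j&p_js_j\\p_js_j&p_jt_j\end{pmatrix}.$$
Its spectrahedron is $\{y=0,\ t_j=\sqrt{p_j}\,s_j\ge0\text{ for all }j\}$. Every algebraic point of maximal rank has degree at least $2^k$, and the origin is the only rational point. The perturbed pencil $A+\varepsilon I$ is positive semidefinite at $y_j=\varepsilon^{2^{-j}}$, $s=t=0$. So a residual of $2^{-2^k}$ can still leave an error of $1/2$.

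Apply any invertible rational affine change of variables, and any invertible rational congruence, of polynomial bit size. Corollary 5 recovers the rational point of the resulting LMI in polynomial time.

Alternatively, keep the $y$-blocks and the pair of blocks with $j=1$. Set $s_1=1$ and let $p_1$ be any positive nonsquare integer. The feasible set is now one point of degree $2$. After the same transformations, Theorem 13 recovers it in polynomial time without knowing its field.

**Example 16.** Consider
$$B(z_0,z_1)=\begin{pmatrix}z_0&z_1\\z_1&2z_0\end{pmatrix}\oplus\begin{pmatrix}z_1&2z_0\\2z_0&2z_1\end{pmatrix}.$$
Its proper solutions form the open ray through $(1,\sqrt2)$, so none is rational. Let $V=ww^T$ with $w=(1,\sqrt2)^T$, and let a bar denote conjugation in $\mathbb Q(\sqrt2)$. Then $X=B(1,\sqrt2)=V\oplus\sqrt2\,V$, while $\overline X$ is indefinite.

Take $P=(1+\sqrt2)(\overline V\oplus\overline V)$, a positive multiple of the projector in Theorem 7. Then
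$$X*P+\overline X*\overline P=B^{[2]}(P_0,P_1),$$
where
$$P_0=I_2\otimes\begin{pmatrix}2&-4\\-4&4\end{pmatrix},\qquad
P_1=I_2\otimes\begin{pmatrix}4&-4\\-4&8\end{pmatrix}.$$
After a permutation of coordinates, this matrix equals
$$\operatorname{diag}(2,3,3,4)\otimes\big(V\otimes\overline V+\overline V\otimes V\big),$$
which is nonzero and positive semidefinite. The integer matrices $P_0,P_1$ therefore certify that $B$ has a real proper solution.
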